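# Testing for Heteroscedasticity with Non-Gaussian Designs: a Sharp Tail Condition and Every $p<n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao derived normal null limits for two tests of heteroscedasticity based on least squares residuals. They assumed a Gaussian design and diverging residual degrees of freedom. We keep their normal errors and remove both assumptions. Let the design entries be independent copies of a variable $x$ with finite positive variance and any mean, with or without an intercept. We prove that the two limits hold, jointly and uniformly over all dimensions $1\le p<n$, if and only if $t^3\,\mathbb P(|x|>t)\to0$ as $t\to\infty$. No density or symmetry is required. The case $p=n-1$ gives a central limit theorem for the fourth powers and the logarithms of the coordinates of the normal vector to a random hyperplane.

## 1 Introduction

Let $n$ observations follow the linear model
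$$y_i=X_i\beta+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\eta_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i$ is a row of $p<n$ regressors and the $\eta_i$ are independent standard normal variables. Homoscedasticity is the hypothesis $H_0:\sigma_1=\dots=\sigma_n=\sigma$ for a constant $\sigma>0$. The classical tests of Breusch and Pagan (1979) and White (1980) are calibrated for fixed $p$. For large $p$, Li and Yao (2019) introduced an approximate likelihood-ratio test and a coefficient-of-variation test. In terms of the OLS residuals $\hat\varepsilon_i$, the statistics are
$$T_1=\log\frac{n^{-1}\sum_i\hat\varepsilon_i^2}{(\prod_i\hat\varepsilon_i^2)^{1/n}},\qquad T_2=\frac{n\sum_i\hat\varepsilon_i^4}{(\sum_i\hat\varepsilon_i^2)^2}-1.\tag{2}$$
For a centred Gaussian design, their Theorems 1 and 2 state that under $H_0$
$$\sqrt n\,(T_1-\gamma-\log2)\xrightarrow{\mathcal D}\mathcal N(0,\pi^2/2-2),\qquad \sqrt n\,(T_2-2)\xrightarrow{\mathcal D}\mathcal N(0,24),\tag{3}$$
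where $\gamma$ is Euler's constant. The first limit assumes $\liminf(n-p)/n>0$, and the second assumes $n-p\to\infty$. Their simulations with gamma and uniform regressors suggested that the design need not be Gaussian, and they left the non-Gaussian theory open.

The closest later work is that of Bai, Pan and Yin (2016); see also Bai, Pan and Yin (2018). They give a central limit theorem for $T_2$, with design-dependent centring and scaling, for fixed designs and symmetric errors with eight moments. It requires $p/n\to y<1$ and does not cover $T_1$. They also show by simulation that very heavy-tailed designs spoil the calibration (3), and they trace this to unequal leverages. Shinkyu (2022) obtains the second limit in (3) for Lasso residuals. This allows $p>n$, but needs a sparse $\beta$ and again a Gaussian design. When $p=n-1$, the residual vector is normal to a random hyperplane. For subgaussian entries, Nguyen and Vu (2018) prove that $n^{\delta}$ coordinates of the unit normal are jointly asymptotically Gaussian, for a small $\delta>0$. This does not determine the fluctuations of a sum over all $n$ coordinates.

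This paper determines exactly which i.i.d. designs of finite variance obey (3) in all dimensions. The condition is $t^3\mathbb P(|x|>t)\to0$. Under it the limits hold for every sequence $p<n$, including those with a single residual degree of freedom, and for discrete as well as continuous designs. Without it both limits fail when $p/n$ stays away from $0$ and $1$.

The proof has two parts. If $n-p\gg\sqrt n$, we condition on the design and use a Hermite expansion, in the manner of Breuer and Major (1983). Otherwise we delete regressors one at a time. Each deletion is a two-dimensional normal approximation on a symmetric set. The skewness term cancels on such sets, so a deletion costs $o(n^{-1/2})$ on average, which is just enough to reach the first regime.

Several tools come from random matrix theory. Nguyen and Vu (2014) treat the last rows of a random determinant by a Berry–Esseen replacement, and our deletion step is in that spirit. The lack of arithmetic structure in random kernels is an idea of Rudelson and Vershynin (2009), which we combine with random rounding as in Livshyts (2021). Tail index three also appears for log-determinants of sample correlation matrices, where diagonals of random projections must likewise be controlled (Heiny and Parolya, 2024; see also Li, Liu, Xie and Zhou, 2026).

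Section 2 states the theorems and the lemmas on which they rest. Section 3 discusses their scope. The proofs are collected in the Appendix.

## 2 Main results

Write $\mathbf X$ for the $n\times p$ design matrix. We use three assumptions.

- **Assumption (a):** $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, independently of $\mathbf X$. This is model (1) under $H_0$.
- **Assumption (b):** The entries of $\mathbf X$ are independent copies of a variable $x$ with $0<\operatorname{var}(x)<\infty$, whose law does not depend on $n$. Alternatively, the first column is the intercept $\mathbf 1=(1,\dots,1)'$ and the other columns are of this form.
- **Assumption (c):** $t^3\,\mathbb P(|x|>t)\to0$ as $t\to\infty$.

Assumption (c) holds whenever $\mathbb E|x|^3<\infty$. The residuals do not change if $\mathbf X$ is replaced by $\mathbf X\Sigma^{1/2}$ with $\Sigma$ nonsingular. Correlated regressors of this form, and hence the designs of Li and Yao, are therefore covered.

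Let $Q$ be the orthogonal projection onto the orthogonal complement of the columns of $\mathbf X$, so that $\hat\varepsilon=Q\varepsilon$ whatever the rank of $\mathbf X$. We set $T_1=+\infty$ if a residual vanishes. Put
$$k=n-p,\quad c=\frac kn,\quad q_i=Q_{ii},\quad t_i=\frac{q_i}c,\quad L=-\sum_{i=1}^n\log t_i,\quad D=\sum_{i=1}^n(t_i-1)^2.$$
If $\mathbf X$ has full rank, then $\sum_it_i=n$ and $L=\sum_i(t_i-1-\log t_i)\ge0$. Thus $L$ and $D$ both measure how unequal the leverages are.

### 2.1 The null limits in every dimension

Let $F_{n,p}$ be the joint distribution function of
$$S_n=\sqrt n\,\big(T_1-\gamma-\log2,\ T_2-2\big)',$$
and let $\Phi_\Gamma$ be that of $\mathcal N(0,\Gamma)$, where
$$\Gamma=\begin{pmatrix}\pi^2/2-2&4\\4&24\end{pmatrix}.$$

**Theorem 1.** *Under Assumptions (a), (b) and (c),*
$$\max_{1\le p<n}\ \sup_{z\in\mathbb R^2}\big|F_{n,p}(z)-\Phi_\Gamma(z)\big|\longrightarrow0\qquad(n\to\infty).$$

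Both tests therefore have asymptotically exact size with their original critical values. This applies to binary designs, and to the uncentred gamma and uniform designs simulated by Li and Yao. For a centred Gaussian design without intercept, $\hat\varepsilon/\|\hat\varepsilon\|$ is exactly uniform on the sphere, so uniformity in $p$ is elementary. A general design has no such invariance.

Taking $p=n-1$ gives the following statement.

**Corollary 1.** *Let $u$ be a unit vector orthogonal to $n-1$ independent vectors in $\mathbb R^n$, chosen uniformly among all such unit vectors. Suppose that the coordinates of these vectors are i.i.d., with a fixed nondegenerate law satisfying Assumption (c). Then*
$$\sqrt n\Big(-\frac1n\sum_i\log(nu_i^2)-\gamma-\log2,\ \ n\sum_iu_i^4-3\Big)'\xrightarrow{\mathcal D}\mathcal N(0,\Gamma).$$

Theorem 1 rests on three lemmas. The first concerns fixed designs.

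**Lemma 1.** *Let Assumption (a) hold for a sequence of deterministic designs of full rank such that*
$$k/\sqrt n\to\infty,\qquad \max_it_i=O(1),\qquad L=o(\sqrt n),\qquad \sum_{i\ne j}Q_{ij}^4=o(nc^4).$$
*Then $S_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$.*

The second verifies these conditions for random designs.

**Lemma 2.** *Let Assumptions (b) and (c) hold, and let $k/\sqrt n\to\infty$. With probability tending to one, $\mathbf X$ has full rank and $\max_it_i\le5$. Moreover, $L=o_P(\sqrt n)$ and $\sum_{i\ne j}Q_{ij}^4=o_P(nc^4)$.*

The third reduces all remaining dimensions to this regime.

**Lemma 3.** *Under Assumptions (a), (b) and (c), there are integers $K_n=o(n)$ with $K_n/\sqrt n\to\infty$ and*
$$\max_{n-K_n\le p<n}\ \sup_{z\in\mathbb R^2}\big|F_{n,p}(z)-F_{n,n-K_n}(z)\big|\longrightarrow0.$$

### 2.2 Necessity of the tail condition

**Theorem 2.** *Let Assumptions (a) and (b) hold, and let $p=p_n$ satisfy $0<\liminf p/n\le\limsup p/n<1$. If either limit in (3) holds, then Assumption (c) holds.*

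Under (a) and (b), the conclusion of Theorem 1 is thus equivalent to (c). For example, a Student design with $\nu>2$ degrees of freedom satisfies it exactly when $\nu>3$.

Theorem 2 follows from a necessary condition that applies to any design.

**Lemma 4.** *Let Assumption (a) hold for fixed or random designs that have full rank with probability tending to one, and let $\liminf c>0$. The first limit in (3) implies $L=o_P(\sqrt n)$, and the second implies $D=o_P(\sqrt n)$.*

In particular, the condition on $L$ in Lemma 1 cannot be weakened when $\liminf c>0$.

## 3 Conclusion and discussion

For i.i.d. designs of finite variance, the validity of the two tests in all dimensions is decided by one tail condition. The mean, skewness and smoothness of the design play no role, and neither does the intercept.

The errors remain normal throughout. Some restriction on them is unavoidable in (3): for fixed $p$ and i.i.d. centred errors with four moments, $T_2$ converges to their kurtosis minus one. The results of Bai, Pan and Yin on $T_2$ with non-normal errors are therefore complementary to ours, and we do not obtain an analogue for $T_1$. Our theorems concern size only, and they do not imply useful power when $n-p$ is small. Finally, Theorem 2 concerns proportional dimensions, and weaker tail conditions may suffice along other sequences $p_n$.

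## A Technical proofs

By scale invariance we take $\sigma=1$ and $x=\mu+\xi$, with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. If there is an intercept we also take $\mu=0$, which leaves $Q$ unchanged. Integration of the tail in Assumption (c) gives
$$\mathbb E[\xi^4;|\xi|\le t]=o(t),\qquad \mathbb E[\xi^2;|\xi|>t]=o(1/t),\qquad \mathbb E|\xi|^a<\infty\quad(0<a<3).\tag{4}$$

Constants $C$ depend only on the law of $x$ and on the constants in the hypotheses at hand, and $n$ is large. An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$, uniformly in any indices. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Let $\mathbf x_j=\mu\mathbf 1+\boldsymbol\xi_j$, $j\ge1$, be independent columns with i.i.d. entries distributed as $x$. Define
$$V_j=\{\mathbf x_1,\dots,\mathbf x_j\}^\perp,\qquad V_j^0=\{\boldsymbol\xi_1,\dots,\boldsymbol\xi_j\}^\perp,\qquad \tilde V_j=V_j\cap\mathbf 1^\perp=V_j^0\cap\mathbf 1^\perp,$$
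with orthogonal projections $\Pi_j,\Pi_j^0,\tilde\Pi_j$. Then $Q=\Pi_p$ without an intercept, and $Q=\tilde\Pi_{p-1}$ with one.

### A.1 Random projections and related results

Assumptions (b) and (c) are in force in this subsection, except that Lemma 5 needs only (b). Its proof adapts the truncation argument of Tao and Vu (2010).

**Lemma 5.** *If $P$ is a fixed orthogonal projection of rank $l$ and $z$ is a fixed vector, then $\mathbb P(\|P(\boldsymbol\xi_1+z)\|^2\le l/2)\le Ce^{-l/C}$.*

*Proof.* Choose $M$ with $\mathbb P(|\xi|>M)\le0.01$ and $\operatorname{var}(\xi\mid|\xi|\le M)\ge0.9$. Let $J$ be the set of coordinates of $\boldsymbol\xi_1$ that exceed $M$ in modulus. Since $0\le P_{ii}\le1$, we have $\mathbb E\exp(\sum_{i\in J}P_{ii})\le e^{0.02l}$. Hence $\sum_{i\in J}P_{ii}\le l/10$ except with probability $e^{-0.08l}$.

Condition on such a set $J$ and on the coordinates in it. Then $f=\|P(\boldsymbol\xi_1+z)\|$ is a convex 1-Lipschitz function of independent variables in $[-M,M]$, and $\mathbb Ef^2\ge0.9\sum_{i\notin J}P_{ii}\ge0.81l$. Talagrand's (1995) inequality gives $\mathbb P(|f-\operatorname{med}f|>t)\le4e^{-t^2/(16M^2)}$. It follows that $\operatorname{med}f\ge0.9\sqrt l-C$, and a second use of the inequality finishes the proof. ∎

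In particular, it is overwhelming that $\dim V_j=\dim V_j^0=\dim\tilde V_j+1=n-j$ for all $j\le n-n^{1/5}$.

Put $j_0=\lfloor n/2\rfloor$ and $\mathcal E=\{\|\mu\Pi_{j_0}\mathbf 1\|\le\log n\}$. We have $\mu\Pi_{j_0}\mathbf 1=-\Pi_{j_0}\big(j_0^{-1}\sum_{j\le j_0}\boldsymbol\xi_j\big)$, and the squared norm of this vector has mean at most $n/j_0$. Hence $\mathbb P(\mathcal E)\to1$. If $\mu=0$, then $\mathcal E$ is the sure event. Write $\bar m=\max(m,\lceil n^{1/5}\rceil)$.

**Lemma 6.** *It is overwhelming that either $\mathcal E$ fails or both of the following hold:*
$$\max_i(\Pi_{n-m})_{ii}\le\frac{4\bar m}n\quad(1\le m\le n),\qquad \|\mu\Pi_{n-m}\mathbf 1\|^2\le\frac{4\bar m\log^2n}n\quad(1\le m\le n/2).$$

*Proof.* The projections decrease with $j$, and the first bound is trivial for $m\ge n/4$. It therefore suffices to fix $z\in\mathbb R^n$ and $n^{1/5}\le m\le n/2$, and to prove on $\mathcal E$ that
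$$\|\Pi_{n-m}z\|^2\le(4m/n)\|\Pi_{j_0}z\|^2\tag{5}$$
outside the complement of an overwhelming event.

Let $j_0\le j<n-m$ and $l=n-j$. Condition on the first $j$ columns, and suppose that $\mathcal E$ holds and $\dim V_j=l$. Choose a unit vector $v\in V_j$ with $\Pi_jz\in\mathbb Rv$, and put
$$\zeta=v'\mathbf x_{j+1},\qquad W=\|\Pi_j\mathbf x_{j+1}\|^2/l,\qquad b_j=l^{-1}\min(\zeta^2,l^{1/10})\min(1,1/W).$$
With the convention $0/0=0$,
$$\|\Pi_{j+1}z\|^2=\|\Pi_jz\|^2\Big(1-\frac{\zeta^2}{lW}\Big)\le e^{-b_j}\|\Pi_jz\|^2.$$

The off-diagonal part of $\boldsymbol\xi_{j+1}'\Pi_j\boldsymbol\xi_{j+1}$ has second moment at most $2l$. For the centred diagonal part we use the inequality $\mathbb E|\sum Y_i|^{5/4}\le2\sum\mathbb E|Y_i|^{5/4}$ for independent centred variables (von Bahr and Esseen, 1965). It bounds the $L^1$ norm of that part by $Cl^{4/5}$. The terms of $lW$ containing $\mu$ have $L^1$ norm at most $2\log n+\log^2n$. Thus $\mathbb E|W-1|\le Cl^{-1/5}$.

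Next, $\mathbb E\zeta^2\ge1$ and $|\mathbb E\zeta|\le\log n$, so Rosenthal's inequality gives $\mathbb E|\zeta|^{5/2}\le C\log^3n$. Since $\min(1,1/W)\ge1-|W-1|$,
$$l\,\mathbb Eb_j\ge\mathbb E\zeta^2-l^{-1/40}\,\mathbb E|\zeta|^{5/2}-l^{1/10}\,\mathbb E|W-1|\ge1-Cl^{-1/50}.$$

If $\mathcal E$ fails or $\dim V_j\ne l$, define $b_j=1/l$. In all cases $0\le b_j\le l^{-9/10}$. By Azuma's inequality, except with probability $\exp(-m^{4/5}/C)$,
$$\sum_{j=j_0}^{n-m-1}b_j\ge\log\frac n{2(m+1)}-Cm^{-1/50}-\frac12.$$
Since $2e^{1/2}<4$, and the dimension condition is overwhelming, (5) follows. ∎

Let $\phi$ be the characteristic function of $x$, and set
$$\varrho(y)=(1-|\phi(y)|^2)^{1/2},\qquad d(w)=\Big(\sum_i\varrho(w_i)^2\Big)^{1/2},\qquad s=\log n.$$
If $x^*$ is an independent copy of $x$, then $\varrho(y)^2=\frac12\mathbb E|1-e^{\mathrm iy(x-x^*)}|^2$. Hence $\varrho$ and $d$ are even and subadditive, and $d(w)\le\|w\|$. There is also $y_0>0$ with $\varrho(y)\ge|y|/2$ for $|y|\le y_0$. Finally, $|\phi(y)|\le e^{-\varrho(y)^2/2}$.

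Call a subspace *regular* if each of its vectors $w$ satisfies
$$\|w\|_\infty\le2n^{-1/5}\|w\|,\qquad\text{and}\qquad d(w)>s\ \text{ whenever }\ 3s\le\|w\|\le n^5.$$

**Lemma 7.** *Let $j_1=n-\lfloor n^{3/5}\rfloor$. Then $V_{j_1}$ is regular with probability tending to one.*

*Proof.* By Lemma 6 we may assume the first property. By the law of large numbers we may also assume $\sum_{j\le j_1}\|\mathbf x_j\|^2\le4C_0n^2$, where $C_0=\mathbb Ex^2$.

Suppose that the second property fails. By compactness there is a violating vector $w$ of least norm. If $\|w\|\le n^{1/6}$, then $\|w\|_\infty\le y_0$ and $d(w)\ge3s/2$, which is impossible. Hence $R\le\|w\|<2R$ for one of the $O(\log n)$ numbers $R=2^hn^{1/6}\le n^5$, $h=0,1,\dots$. By minimality and continuity, $d(tw)\ge s$ for $3s/R\le|t|\le1$.

Round the coordinates of $w$ independently and without bias to adjacent points of $n^{-1/2}\mathbb Z$. The result $v$ satisfies $\|v-w\|\le1$. Since $\mathbf x_j'w=0$, the mean of $\sum_{j\le j_1}(\mathbf x_j'v)^2$ over the rounding is at most $\sum_j\|\mathbf x_j\|^2/(4n)$. Some outcome $v$ therefore satisfies
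$$\sum_{j\le j_1}(\mathbf x_j'v)^2\le C_0n\tag{6}$$
and lies in the deterministic set
$$\mathcal M_R=\big\{v\in n^{-1/2}\mathbb Z^n:\ \|v\|\le3R,\ \ d(v)\le s+1,\ \ d(tv)\ge s-1\text{ for }3s/R\le|t|\le1\big\}.$$

Fix $v\in\mathcal M_R$ and let $\tau\sim\mathcal N(0,s^{-2})$. Then
$$\mathbb Ee^{-(\mathbf x_1'v)^2/(2s^2)}=\mathbb E\prod_i\phi(\tau v_i)\le\mathbb P(|\tau|<3s/R)+e^{-(s-1)^2/2}+\mathbb P(|\tau|>1)\le\frac{Cs^2}R.$$
By independence and Markov's inequality, (6) has probability at most $e^n(Cs^2/R)^{j_1}$.

It remains to count $\mathcal M_R$. The cubes $v+[0,n^{-1/2})^n$ are disjoint and lie in $\{w:\|w\|\le4R,\ d(w)\le2s\}$. This set has volume at most $e^{2n}\mathcal I^n$, where
$$\mathcal I=\int_{\mathbb R}\exp\Big(-\frac{ny^2}{16R^2}-\frac{n\varrho(y)^2}{4s^2}\Big)dy.$$
On a closed interval of length $y_0$, let $y_*$ minimise $\varrho$. For $y$ in that interval, $|y-y_*|/2\le\varrho(y-y_*)\le2\varrho(y)$. So the integral of $\exp(-n\varrho^2/(4s^2))$ over the interval is at most $Cs/\sqrt n$. Summing over intervals gives $\mathcal I\le C(1+R/\sqrt n)s/\sqrt n$, and hence $|\mathcal M_R|\le\{Cs(1+R/\sqrt n)\}^n$.

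The probability that some $v\in\mathcal M_R$ satisfies (6) is thus at most
$$\{Cs^3(R^{-1}+n^{-1/2})\}^nR^{\,n-j_1}\le(Cs^3n^{-1/6})^n\,n^{5n^{3/5}}\le e^{-n}.$$
Summing over $R$ proves the lemma. ∎

**Lemma 8.** *There is a sequence $\epsilon_n\to0$, depending only on the law of $x$, with the following property. Let $U$ be a fixed $n\times2$ matrix with $U'U=I_2$, rows $U_i$ and regular range. Let $\mathcal C=-\mathcal C\subset\mathbb R^2$ be a Borel set whose boundary lies in at most $3n$ lines through the origin. Then, for $g\sim\mathcal N(0,I_2)$,*
$$|\mathbb P(U'\mathbf x_1\in\mathcal C)-\mathbb P(g\in\mathcal C)|\le C\kappa,\qquad \kappa=\epsilon_n\sum_i\|U_i\|^3+\|\mu U'\mathbf 1\|^2+n^{-2}.$$

*Proof.* Near zero write $\log\phi(y)=\mathrm i\mu y-y^2/2+a(y)+\mathrm ib(y)$, with $a$ and $b$ real. These functions and their first derivatives vanish at zero. If $\phi_0$ is the characteristic function of $\xi$, then $(\log\phi_0)''=\phi_0''+O(y^2)$. So (4) gives
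$$a''(y)=\mathbb E\xi^2(1-\cos y\xi)+O(y^2)=o(|y|),\qquad b''(y)=-\mathbb E\xi^2\sin y\xi+O(y^2)=O(|y|^{3/4}).\tag{7}$$

Let $Y=U'\mathbf x_1+n^{-4}g$, with $g$ independent of $\mathbf x_1$. Let $f$ be the average of the densities of $Y$ and $-Y$, and let $\varphi$ be the density of $g$. The Fourier transform of $f-\varphi$ is
$$G(t)=e^{-n^{-8}\|t\|^2/2}\operatorname{Re}\prod_i\phi(U_it)-e^{-\|t\|^2/2}.$$
We bound its derivatives $\partial^\alpha G$ of order $|\alpha|\le2$.

First let $\|t\|\le3s$. Regularity gives $\|U_i\|\le2n^{-1/5}$, so $|U_it|\le6sn^{-1/5}\to0$. Thus $G=e^{-\|t\|^2/2}(e^{\mathcal A}\cos\mathcal B-1)$, where
$$\mathcal A(t)=\sum_ia(U_it)-n^{-8}\|t\|^2/2,\qquad \mathcal B(t)=\mu\mathbf 1'Ut+\sum_ib(U_it).$$
By (7), for a suitable sequence $\epsilon_n\to0$, which we take with $\epsilon_n\ge(\log n)^{-2}$,
$$|\partial^\alpha\mathcal A|\le(1+\|t\|)^3\Big(\epsilon_n\sum_i\|U_i\|^3+n^{-8}\Big),$$
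$$|\partial^\alpha\mathcal B|\le C(1+\|t\|)^3\Big(\|\mu U'\mathbf 1\|+\sum_i\|U_i\|^{11/4}\Big).$$
The first bound is $o(1)$ on the disc, because $\sum_i\|U_i\|^3\le4n^{-1/5}$. The function $\cos\mathcal B-1$ and its derivatives up to order two are bounded by a constant times the *square* of the second bound. Moreover, by Cauchy–Schwarz,
$$\Big(\sum_i\|U_i\|^{11/4}\Big)^2\le2\sum_i\|U_i\|^{7/2}\le3n^{-1/10}\sum_i\|U_i\|^3.$$
Hence $|\partial^\alpha G(t)|\le C\kappa(1+\|t\|)^8e^{-\|t\|^2/2}$ on the disc.

Now let $\|t\|>3s$. A derivative of $\prod_i\phi(U_it)$ of order at most two is a sum of at most $n^2$ terms. Each term retains all but at most two of the factors, and $\phi'$ and $\phi''$ are bounded. For $\|t\|\le n^5$, regularity bounds the sum by $Cn^2e^{-s^2/2}$. For $\|t\|>n^5$, we use the bound $Cn^2$ and the factor $e^{-n^{-8}\|t\|^2/2}$. The $L^2$ norm of $\partial^\alpha G$ outside the disc is therefore smaller than every negative power of $n$.

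Since $(1+\|y\|^2)^{-1}\in L^2(\mathbb R^2)$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|f-\varphi\|_{L^1}\le C\|(1-\Delta)G\|_{L^2}\le C\kappa,$$
where $\Delta$ is the Laplacian. So the laws of $Y$ and $g$ differ by at most $C\kappa$ on every symmetric Borel set.

Let $N$ be the closed $n^{-3}$-neighbourhood of the given lines. It is symmetric and has Gaussian measure $O(n^{-2})$, so $\mathbb P(Y\in N)\le C\kappa$. If $Y\notin N$ and $\|g\|\le n$, then $Y\in\mathcal C$ exactly when $U'\mathbf x_1\in\mathcal C$. This proves the lemma. ∎

### A.2 Proof of Lemma 1

Since the $t_i$ are bounded, $D\le CL=o(\sqrt n)$. The variables $Z_i=\hat\varepsilon_i/\sqrt{q_i}$ are standard normal, with correlations $\rho_{ij}=Q_{ij}/\sqrt{q_iq_j}$. Let $H_m$ be the Hermite polynomials, so that $H_2(z)=z^2-1$ and $H_4(z)=z^4-6z^2+3$. Put
$$h(z)=H_2(z)-\log z^2-\gamma-\log2.$$
For a standard normal $Z$ we have $\operatorname{var}(\log Z^2)=\pi^2/2$ and $\mathbb E[Z^{2j}\log Z^2]=\{\log2+\psi(j+\frac12)\}\mathbb EZ^{2j}$, where $\psi$ is the digamma function. Hence $h$ is even and orthogonal to $1$ and $H_2$, and $(h(Z),H_4(Z))$ has covariance matrix $\Gamma$.

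Let $\delta=\|\hat\varepsilon\|^2/k-1=n^{-1}\sum_it_iH_2(Z_i)$. Then $\mathbb E\delta^2=2/k=o(n^{-1/2})$. Substitution in (2) gives the exact identities
$$T_1-\gamma-\log2=\frac1n\sum_i\{h(Z_i)+(t_i-1)H_2(Z_i)\}+\frac Ln+\log(1+\delta)-\delta,$$
$$(1+\delta)^2(T_2-2)=\frac1n\sum_i\{t_i^2H_4(Z_i)+6t_i(t_i-1)H_2(Z_i)\}+\frac{3D}n-3\delta^2.$$

Let $I=\{i:t_i\ge1/2\}$. Its complement has at most $4D=o(\sqrt n)$ elements, and all summands are bounded in $L^2$. We may therefore restrict the sums to $I$. The matrix $R=(\rho_{ij})_{i,j\in I}$ satisfies
$$\|R\|\le2/c,\qquad \Lambda:=\sum_{i\ne j\in I}\rho_{ij}^4=o(n).$$
If $\|b\|^2\le CD$ and $m\in\{2,4\}$, then Cauchy–Schwarz gives
$$\operatorname{var}\Big(\sum_{i\in I}b_iH_m(Z_i)\Big)=m!\sum_{i,j\in I}b_ib_j\rho_{ij}^m\le m!\,\|b\|^2(1+\sqrt\Lambda)=o(n).$$
Consequently $S_n=n^{-1/2}\sum_{i\in I}(h(Z_i),H_4(Z_i))'+o_P(1)$.

For any square-integrable $f$ whose Hermite expansion starts at order four or higher,
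$$\Big|\operatorname{var}\Big(\sum_{i\in I}f(Z_i)\Big)-|I|\,\mathbb Ef(Z)^2\Big|\le\Lambda\,\mathbb Ef(Z)^2.$$
By the Cramér–Wold device and $L^2$ approximation, it now suffices to show that finitely many of the sums $n^{-1/2}\sum_{i\in I}H_m(Z_i)$, $m\ge4$, converge jointly to independent $\mathcal N(0,m!)$ variables.

We use the theorem of Nualart and Peccati (2005) and Peccati and Tudor (2005). It states that multiple Wiener–Itô integrals of distinct fixed orders converge jointly to independent centred normal variables if their variances converge and, for each kernel of order $m$, the self-contractions of orders $1,\dots,m-1$ tend to zero in norm. Here the variances tend to $m!$. With $\circ$ denoting entrywise powers, the squared norm of the contraction of order $a$ is
$$n^{-2}\operatorname{tr}\{(R^{\circ a}R^{\circ(m-a)})^2\}.$$
By symmetry take $a\le m/2$. Schur's inequality gives $\|R^{\circ a}\|\le\|R\|$, and $\|R^{\circ(m-a)}\|_F^2\le n+\Lambda$. The squared norm is therefore at most $4(n+\Lambda)/k^2$, which tends to zero. ∎

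### A.3 Proof of Lemma 2

Let $r\in\{p-1,p\}$ be the number of random columns, so that $Q$ is $\Pi_r$ or $\tilde\Pi_r$. By Lemmas 5 and 6, with probability tending to one the projections $\Pi_r,\Pi_r^0,\tilde\Pi_r$ have ranks $n-r$, $n-r$, $n-r-1$, and all their diagonal entries are at most $4(k+1)/n\le5c$. This proves the first assertion.

Let $z_1,\dots,z_n\in\mathbb R^r$ be the rows of $\Xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_r)$, written as column vectors. A positive definite $2\times2$ matrix $B$ satisfies
$$|B_{12}|=|(B^{-1})_{12}|\det B\le B_{11}B_{22}|(B^{-1})_{12}|.\tag{8}$$
If $A$ is the inverse Gram matrix of linearly independent vectors $w_1,w_2,\dots$, then $1/A_{jj}$ is the squared distance of $w_j$ from the span of the others. Schur complementation and (8) also give
$$|A_{jl}|\le A_{jj}A_{ll}\,|w_j'P^{jl}w_l|\qquad(j\ne l),\tag{9}$$
where $P^{jl}$ projects onto the orthogonal complement of the vectors other than $w_j$ and $w_l$.

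**The bound on $L$.** Let $\bar z$ be the mean of the rows, and let $A$ be the inverse of $\sum_l(z_l-\bar z)(z_l-\bar z)'$. Let $\bar z_i$ and $A_i$ be the same objects computed without row $i$. Put $\tilde q_i=(\tilde\Pi_r)_{ii}\le q_i$. The Sherman–Morrison formula gives
$$\frac1{\tilde q_i}=\frac n{n-1}+(z_i-\bar z_i)'A_i(z_i-\bar z_i),\qquad 0\le\operatorname{tr}A_i-\operatorname{tr}A\le\|A_i\|.$$

Fix $M>0$. Let $G_i$ be the event that $A_i$ exists, its diagonal entries are at most $3/k$, and $\|\bar z_i\|\le M$. This event is independent of $z_i$. The matrix $A_i$ is a block of the inverse Gram matrix of $\mathbf 1,\boldsymbol\xi_1,\dots,\boldsymbol\xi_r$ with coordinate $i$ deleted. So the first two requirements are overwhelming by Lemma 5. Also $\max_i\|\bar z_i\|\le2\|\bar z\|+\|\Xi\|_F/(n-1)$, and the right side has bounded second moment. Hence $\mathbb P(\bigcap_iG_i)\ge1-C/M^2-o(1)$.

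In (9), the conditional second moment of $w_j'P^{jl}w_l$ given $P^{jl}$ is the rank of $P^{jl}$. This rank is at most $k+1$ on $G_i$. Therefore
$$c^2\,\mathbb E[\|A_i\|_F^2;G_i]\le Cc^2(n/k^2+n^2/k^3)\le C/k.\tag{10}$$

Set $u_i=c/\tilde q_i$ and $b=c\{n/(n-1)+\operatorname{tr}A\}$. Then
$$u_i-b=c\sum_j(A_i)_{jj}(z_{ij}^2-1)+c\Big\{\sum_{j\ne l}(A_i)_{jl}z_{ij}z_{il}-2z_i'A_i\bar z_i+\bar z_i'A_i\bar z_i+\operatorname{tr}A_i-\operatorname{tr}A\Big\}.$$
By (10), the second term has second moment at most $C_M/k$ on $G_i$. In the first term the weights $c(A_i)_{jj}$ lie in $[0,3/n]$. Split $z_{ij}^2$ according to whether $|z_{ij}|\le\sqrt n$, and centre both parts. The first part has second moment at most $9n^{-1}\mathbb E[\xi^4;|\xi|\le\sqrt n]$. The second has $L^1$ norm at most $6\,\mathbb E[\xi^2;|\xi|>\sqrt n]$. Both bounds are $o(n^{-1/2})$ by (4).

The function $\ell(t)=\min(t^2,|t|)$ satisfies $\ell(t+t')\le4\{\ell(t)+\ell(t')\}$. Thus $\mathbb E[\ell(u_i-b);G_i]=o(n^{-1/2})$ for each $M$, uniformly in $i$. Since $M$ is arbitrary,
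$$\sum_i\ell(u_i-b)=o_P(\sqrt n).\tag{11}$$
With probability tending to one all $u_i\ge1/5$, and then (11) forces $b\ge1/10$. For $u,b\ge1/10$ we have $\log(u/b)+b/u-1\le C\ell(u-b)$. Moreover, $\theta=n^{-1}\sum_i1/u_i=(n-r-1)/k$ lies in $[1-1/k,1]$, and $b\theta-1-\log b\ge\log\theta$. It follows that
$$0\le L\le\sum_i\log u_i\le\sum_i\Big(\log\frac{u_i}b+\frac b{u_i}-1\Big)-n\log\theta\le C\sum_i\ell(u_i-b)+\frac{2n}k=o_P(\sqrt n).$$

**The off-diagonal entries.** We can write $Q=\Pi_r^0-vv'+ww'$, where each of $v\in V_r^0$ and $w\in V_r$ is a unit vector or zero. Their squared coordinates are at most $5c$. Hence $\sum_{i,j}v_i^4v_j^4\le25c^2=o(nc^4)$, and the same holds for $w$. It suffices to treat $\Pi_r^0$.

Let a hat denote the replacement by zero of all coordinates exceeding $n^{2/3}$ in modulus. By Assumption (c), $\hat\Xi=\Xi$ with probability tending to one. We have $\mathbb E\hat\xi^4\le Cn^{2/3}$ and $|\mathbb E\hat\xi|\le n^{-2/3}$. So, in any dimension at most $n$,
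$$\mathbb E(a'\hat{\boldsymbol\xi}_1)^4\le C(\|a\|^4+n^{2/3}\|a\|_4^4).\tag{12}$$
For a symmetric matrix $B$ with rows $B_j$, this implies
$$\mathbb E(\hat{\boldsymbol\xi}_1'B\hat{\boldsymbol\xi}_2)^4\le C\Big(\|B\|_F^4+n^{2/3}\sum_j\|B_j\|^4+n^{4/3}\sum_{j,l}B_{jl}^4\Big).\tag{13}$$
Indeed, first apply (12) with $a=B\hat{\boldsymbol\xi}_2$. Bound $\mathbb E\|B\hat{\boldsymbol\xi}_2\|_4^4$ by applying (12) to each row. For $\mathbb E\|B\hat{\boldsymbol\xi}_2\|^4$, write $3\|B\hat{\boldsymbol\xi}_2\|^4=\mathbb E_g(g'B\hat{\boldsymbol\xi}_2)^4$ with $g$ standard normal, and apply (12) with $a=Bg$.

Now let $A$ be the inverse Gram matrix of the columns of $\Xi$ with rows 1 and 2 deleted. The leading $2\times2$ block of $\Pi_r^0$ is the inverse of $I_2+(z_i'Az_j)_{i,j\le2}$. By (8), when the diagonal of $\Pi_r^0$ is at most $5c$,
$$|(\Pi_r^0)_{12}|\le25c^2|z_1'Az_2|.$$
Let $G_{12}$ be the event, determined by the other rows, on which the following hold: $A$ exists; all $A_{jj}\le3/k$; every $P^{jl}$ in (9) has diagonal entries at most $5c$; and no entry of those rows exceeds $n^{2/3}$ in modulus. By Lemmas 5 and 6, the latter used with $\mu=0$, these events hold simultaneously for all pairs of rows with probability tending to one.

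On $G_{12}$ each $P^{jl}$ has rank at most $k+1$. So (9) and (13), the latter applied conditionally on $P^{jl}$, give for $j\ne l$
$$\mathbb E[A_{jl}^4;G_{12}]\le Ck^{-8}(k^2+n^{2/3}ck+n^{4/3}c^2k)\le Ck^{-6}(1+kn^{-2/3}).$$
Apply (13) separately to the off-diagonal and diagonal parts of $A$. For the former, the right side of (13) is at most $Cn^2\sum_{j\ne l}A_{jl}^4$ by Cauchy–Schwarz. For the latter it is at most $Cn^{7/3}k^{-4}$. Hence
$$c^4\,\mathbb E[(\hat z_1'A\hat z_2)^4;G_{12}]\le C(k^{-2}+k^{-1}n^{-2/3}+n^{-5/3}).$$
Summing over pairs of rows and using Markov's inequality, we obtain
$$c^{-4}\sum_{i\ne j}(\Pi_r^0)_{ij}^4=O_P\big(n^2/k^2+n^{4/3}/k+n^{1/3}\big)=o_P(n).\qquad∎$$

### A.4 Proof of Lemma 3

Take $\epsilon_n\ge(\log n)^{-2}$ from Lemma 8, and set $K=K_n=\lceil\sqrt{n/\epsilon_n}\,\rceil$. Let $\mathcal R_p$ be the residual space of the model with $p$ columns, which is $V_p$ or $\tilde V_{p-1}$. In both cases $\mathcal R_p\subset V_{p-1}$, $\dim\mathcal R_p\ge n-p$, and $\mathcal R_{p+1}=\mathcal R_p\cap\mathbf x^\perp$ for a fresh random column $\mathbf x$.

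Fix real numbers $a,b$. The event $\{T_1\le a,\ T_2\le b\}$ says that $\hat\varepsilon$ lies in the symmetric cone
$$\mathcal S=\Big\{u\ne0:\ \|u\|^{2n}\le(ne^a)^n\prod_iu_i^2,\quad n\sum_iu_i^4\le(b+1)\|u\|^4\Big\}.$$
Its probability is $\mathbb E\pi_p$, where $\pi_p$ is the uniform measure of $\mathcal S$ on the unit sphere of $\mathcal R_p$.

Let $n-K\le p\le n-2$ and $m=n-p$, and condition on the first $p$ design columns. Let $U$ be a uniformly distributed orthonormal 2-frame in $\mathcal R_p$, independent of $\mathbf x$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and put
$$\mathcal C_U=\{y\in\mathbb R^2:\ UJy\in\mathcal S\}.$$
Away from the origin, this symmetric set is defined by two homogeneous polynomial inequalities, of degrees $2n$ and $4$. A nonzero homogeneous polynomial of degree $j$ in two variables vanishes on at most $j$ lines, and an identically zero one contributes no boundary. So the boundary of $\mathcal C_U$ lies in at most $3n$ lines through the origin.

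For an independent $g\sim\mathcal N(0,I_2)$, the direction of $UJg$ is uniform in $\mathcal R_p$. Hence $\pi_p=\mathbb P(g\in\mathcal C_U)$.

Next fix $\mathbf x$ not orthogonal to $\mathcal R_p$. The vector $UJU'\mathbf x$ is almost surely nonzero, and it lies in $\mathcal R_{p+1}$ because $J$ is antisymmetric. Its law is invariant under the orthogonal maps of $\mathcal R_p$ that fix the projection of $\mathbf x$. These maps induce the whole orthogonal group of $\mathcal R_{p+1}$, so its direction is uniform there. If instead $\mathbf x\perp\mathcal R_p$, then $U'\mathbf x=0$. Thus, still conditionally on the first $p$ columns,
$$|\mathbb E\pi_{p+1}-\pi_p|\le|\mathbb P(U'\mathbf x\in\mathcal C_U)-\mathbb P(g\in\mathcal C_U)|+\mathbb P(U'\mathbf x=0).\tag{14}$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and $V_{j_1}$ is regular. Its probability tends to one. Since $j_1\le p-1$, it is determined by the columns on which we have conditioned, and $\mathcal R_p\subset V_{j_1}$. On $\mathcal G$, we may therefore apply Lemma 8, given $U$, to both $\mathcal C_U$ and $\{0\}$.

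Let $Q$ project onto $\mathcal R_p$, and write $m'=\dim\mathcal R_p\ge m$. When the bounds of Lemma 6 hold for $V_{p-1}$, averaging over $U$ gives
$$\mathbb E_U\sum_i\|U_i\|^3\le C\sum_i\Big(\frac{q_i}{m'}\Big)^{3/2}\le C\Big(\frac{\max_iq_i}{m'}\Big)^{1/2}\le\frac C{\sqrt n}\cdot\frac{\bar m}m,$$
$$\mathbb E_U\|\mu U'\mathbf 1\|^2=\frac{2\|\mu Q\mathbf 1\|^2}{m'}\le\frac{C\log^2n}n\cdot\frac{\bar m}m.$$
The probability that $\mathcal G$ holds and those bounds fail is $O(n^{-2})$. Removing the conditioning in (14), we obtain
$$|\mathbb E[\pi_{p+1}-\pi_p;\mathcal G]|\le C\,\frac{\bar m}m\Big(\frac{\epsilon_n}{\sqrt n}+\frac{\log^2n}n\Big).$$
Finally, $\sum_{m\le K}\bar m/m\le K+Cn^{1/5}\log n\le2K$. Telescoping gives, for all $n-K\le p<n$,
$$|\mathbb E\pi_p-\mathbb E\pi_{n-K}|\le\mathbb P(\mathcal G^c)+C\sqrt{\epsilon_n}+C\frac{\log^3n}{\sqrt n}.$$
The right side tends to zero and does not depend on $a$, $b$ or $p$. ∎

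### A.5 Proof of Theorem 1

It suffices to prove convergence along an arbitrary sequence $p_n<n$. By Lemma 3 we may replace $p_n$ by $\min(p_n,n-K_n)$, so that $k/\sqrt n\to\infty$. By Lemma 2 there is a deterministic sequence $\delta_n\to0$ such that, with probability tending to one, the design has full rank and
$$\max_it_i\le5,\qquad L\le\delta_n\sqrt n,\qquad \sum_{i\ne j}Q_{ij}^4\le\delta_nnc^4.$$
Lemma 1 applies to every deterministic sequence of such designs. Since $\Phi_\Gamma$ is continuous, the conditional distribution function of $S_n$ converges to $\Phi_\Gamma$ uniformly in its argument and uniformly over these designs. Integrating over $\mathbf X$ proves the theorem. ∎

### A.6 Proof of Lemma 4

Let $Y_n$ be the coordinate of $S_n$ that is assumed to converge, and let $Y$ be its centred normal limit. Put $\lambda_n=L/\sqrt n$ for the first coordinate and $\lambda_n=3D/\sqrt n$ for the second. With probability tending to one, $\mathbf X$ has full rank and $\lambda_n<\infty$, because $L=\infty$ forces $T_1=\infty$. We claim that on this event
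$$\mathbb E[Y_n\mid\mathbf X]=\lambda_n+O(n^{-1/2}),\qquad \operatorname{var}(Y_n\mid\mathbf X)^{1/2}\le C+\lambda_n/4.\tag{15}$$

**Moments of $T_1$.** In the notation of Section A.2,
$$T_1=\log(1+\delta)+L/n-n^{-1}\sum_i\log Z_i^2.$$
The first term has mean and variance $O(1/k)$, which gives the mean in (15). Since $\log z^2$ is even, $\operatorname{cov}(\log Z_i^2,\log Z_j^2)\le\pi^2\rho_{ij}^2/2$. The sum over indices with $t_i\ge e^{-11}$ therefore has variance at most $C\sum_{i,j}Q_{ij}^2=Ck$. Every other index contributes at least $10$ to $L=\sum_i(t_i-1-\log t_i)$. So the sum over those indices has standard deviation at most $(\pi/\sqrt2)L/10\le L/4$.

**Moments of $T_2$.** The vector $u=\hat\varepsilon/\|\hat\varepsilon\|$ is uniform on the unit sphere of the residual space, and $T_2+1=n\sum_iu_i^4$. We have $\mathbb Eu_i^4=3q_i^2/\{k(k+2)\}$. Hence
$$\mathbb E[T_2+1\mid\mathbf X]=\frac{3k}{k+2}\Big(1+\frac Dn\Big),$$
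and $D\le n/c$. The Poincaré inequality on the sphere gives
$$\operatorname{var}(T_2\mid\mathbf X)\le\frac{16n^2}{k-1}\sum_i\mathbb Eu_i^6\le\frac{Cn^3}{k^4}=O(1/n).$$
This proves (15) in both cases.

Let $B_M$ be the event that $\mathbf X$ has full rank and $\lambda_n\le M$. For large $M$, Chebyshev's inequality and (15) give $\mathbb P(Y_n\ge M/4\mid\mathbf X)\ge1/2$ whenever $\mathbf X$ has full rank and $\lambda_n>M$. Hence
$$\limsup_n\mathbb P(B_M^c)\le e_M:=2\,\mathbb P(Y\ge M/4).$$
Let $Y_n^{(a)}$ be $Y_n$ clipped to $[-a,a]$. By (15), $Y_n1_{B_M}$ is bounded in $L^2$, so
$$\mathbb E[\lambda_n;B_M]=\mathbb E[Y_n;B_M]+o(1)\le\mathbb EY_n^{(a)}-\mathbb E[Y_n^{(a)};B_M^c]+C_M/a+o(1).$$
The first term on the right tends to zero, because $Y$ is symmetric. By Cauchy–Schwarz, the modulus of the second has upper limit at most $(e_M\mathbb EY^2)^{1/2}$. Letting $n\to\infty$ and then $a\to\infty$, we obtain for every $\epsilon>0$
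$$\limsup_n\mathbb P(\lambda_n>\epsilon)\le e_M+\epsilon^{-1}(e_M\mathbb EY^2)^{1/2}.$$
The right side tends to zero as $M\to\infty$. ∎

### A.7 Proof of Theorem 2

By Lemma 5, which does not use Assumption (c), the design has full rank with probability tending to one. Let $N_n$ be the number of indices with $t_i\le1/2$. Both $L$ and $D$ are at least $N_n/6$, so Lemma 4 gives
$$N_n=o_P(\sqrt n).\tag{16}$$

Let $C_0=\mathbb Ex^2$, and fix $M$ with $M^2\ge4C_0/c$ for all large $n$. Call an entry $x_{ij}$ of a random column *dominant* if
$$|x_{ij}|>M\sqrt n\qquad\text{and}\qquad\sum_{l\ne i}x_{lj}^2\le2C_0n.$$
If row $i$ contains a dominant entry, then
$$q_i\le1-x_{ij}^2/\|\mathbf x_j\|^2\le2C_0/M^2\le c/2.$$
A column has at most one dominant entry. By independence and Markov's inequality, it has one with probability at least $\frac n2\mathbb P(|x|>M\sqrt n)$. These events are independent across columns. Given the set of columns in which they occur, the row positions are independent and uniform.

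Suppose that $n^{3/2}\mathbb P(|x|>M\sqrt n)$ stays bounded away from zero along a subsequence. Since $\liminf p/n>0$, there is $\epsilon>0$ such that, along that subsequence, at least $\lceil\epsilon\sqrt n\rceil$ columns have a dominant entry with probability tending to one. Among the first $\lceil\epsilon\sqrt n\rceil$ of them, the expected number of pairs sharing a row is bounded. Hence $N_n\ge\epsilon\sqrt n-O_P(1)$, which contradicts (16).

Therefore $n^{3/2}\mathbb P(|x|>M\sqrt n)\to0$. By monotonicity of the tail, this is Assumption (c). ∎
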